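# Optimal accuracy of the Gaussian-ensemble work distribution for sudden quenches in finite quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sudden quench between two independent Gaussian random Hamiltonians, Arrais *et al.* obtained a closed formula for the work statistics and observed that a single pair of large matrices follows it at every temperature. We determine, up to powers of $\log N$, how closely a pair of $N$-level Hamiltonians can do so, in Kolmogorov distance and for a fixed ratio of bandwidths. In all three Gaussian ensembles the error of a single draw has the scale $\varepsilon_N(\beta)=\min\{(1+\beta)^{3/4}/N,\,N^{-1/2}\}$, where $\beta$ is the inverse temperature times the initial bandwidth. The best possible error is the square of this. No pair has error below a constant times $\varepsilon_N(B)^2$ throughout $0\le\beta\le B$. We construct a real symmetric pair, with degenerate spectra and dimension at most $N$, that attains $\varepsilon_N(\beta)^2$ up to logarithms at all temperatures simultaneously.

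## I. Introduction

The work done on an isolated quantum system is usually defined by measuring its energy before and after the process. With this definition the fluctuation theorems carry over to the quantum regime [1]. The resulting distribution depends on two spectra and on all the overlaps between two eigenbases, so one turns to random matrix theory (RMT) for its generic form.

Łobejko, Łuczka and Talkner [2] computed the average work distribution for sudden quenches between independent Gaussian unitary matrices. Arrais *et al.* [3] found one formula for the orthogonal, unitary and symplectic ensembles (GOE, GUE and GSE). They also showed numerically that a single pair of matrices follows it from high to low temperature. Later studies treated the finite-dimensional GUE in the annealed approximation [4] and interacting many-body systems [5].

A finite system has a discrete work distribution, so its agreement with the formula has a limit. To our knowledge, this limit has not been determined across temperatures, either for Gaussian draws or for general Hamiltonians.

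Here we find both limits, up to logarithms, in Kolmogorov distance and for a fixed ratio of bandwidths. They are governed by

$$\varepsilon_N(\beta)=\min\Big\{\frac{(1+\beta)^{3/4}}{N},\ \frac1{\sqrt N}\Big\}.\tag{1}$$

The error of a Gaussian draw has the scale $\varepsilon_N$, and no correction to the formula that ignores the eigenvectors can reduce this scale (Theorem 1). Every pair of $N$-level Hamiltonians has an error of order at least $\varepsilon_N(B)^2$ at some $\beta\le B$ (Theorem 2). Our main result is a specially built pair, with degenerate spectra, that reaches this bound at all temperatures (Theorem 3).

The formula of Ref. [3] is derived by replacing each squared overlap by $1/N$. One might therefore expect mutually unbiased eigenbases, for which this replacement is exact, to be optimal. Over the full range of temperatures, however, they cannot beat $N^{-2/3}$ (Theorem 4), whereas the optimum is $N^{-1}$.

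Section II fixes the notation and recalls the tools. Section III derives the three bounds, Sec. IV compares them with unbiased eigenbases, and Sec. V concludes. Three lemmas are proved in the Appendix.

## II. Background

### A. Work statistics

Let $H$ and $\tilde H$ have eigenvalues $E_1\le\dots\le E_N$ and $\tilde E_1\le\dots\le\tilde E_N$, and let $T_{nm}=|\langle\tilde m|n\rangle|^2$ be the squared overlaps of their eigenvectors. For the GSE the indices label Kramers doublets and the overlaps are quaternions. A sudden quench from the thermal state has the work distribution function

$$F_\beta(w)=\sum_{n,m}p_nT_{nm}\,\mathbf 1(\tilde E_m-E_n\le w),\qquad p_n=\frac{e^{-\beta E_n}}{\sum_ke^{-\beta E_k}}.\tag{2}$$

We choose the energy unit and origins so that the two semicircle laws are

$$\sigma(x)=\frac8\pi\sqrt{x(1-x)}\ \text{ on }[0,1],\qquad \tilde\sigma(y)=\frac{\sigma(y/\lambda)}\lambda\ \text{ on }[0,\lambda].$$

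The same letters denote the corresponding measures, and $S,\tilde S$ are their distribution functions. Put $z(\beta)=\int e^{-\beta x}\sigma\,dx=4e^{-\beta/2}I_1(\beta/2)/\beta$. The characteristic function of Ref. [3] is then $\bar G(u)=z(\beta+iu)z(-i\lambda u)/z(\beta)$. Its distribution function is

$$\bar F_\beta(w)=\langle\tilde S(w+x)\rangle_\beta,\tag{3}$$

where $\langle\cdot\rangle_\beta$ averages over the density $e^{-\beta x}\sigma(x)/z(\beta)$. We measure the error by

$$D(\beta)=\sup_w|F_\beta(w)-\bar F_\beta(w)|.$$

Within a factor of two, this is the largest error in the probability of a histogram bin of any width. The case $\beta=\infty$ is understood as a limit.

Throughout, $\lambda>0$ is fixed and $N$ is large. Positive constants $c,C$ depend only on $\lambda$, and $\asymp$ means equality up to such constants. The symbol $O^*(\cdot)$ also hides a fixed power of $\log N$. All estimates are uniform in $\beta$ and $w$.

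Expanding $\sigma$ at $x=0$ gives

$$z(\beta)\asymp(1+\beta)^{-3/2},\qquad \beta^2\langle x\rangle_\beta=\tfrac32\beta+O(1),\qquad \langle x^j\rangle_\beta\le\frac C{(1+\beta)^{j}}\quad(0<j\le2).\tag{4}$$

In particular, $\varepsilon_N(\beta)^2\asymp1/[N(1+Nz(\beta))]$. The variation of $\tilde\sigma$ on any interval of length $t$ is at most $C\sqrt t$. We will also use the function

$$\psi(x)=e^{-\beta x}\big[\tilde S(w+x)-\bar F_\beta(w)\big],\qquad\text{for which}\quad\int\psi\,\sigma\,dx=0.\tag{5}$$

### B. Tools from RMT and discrepancy theory

We call a pair of spectra *$\Lambda$-regular* if their counting functions differ from $NS$ and $N\tilde S$ by at most $\Lambda$, and $E_1\ge-(\Lambda/N)^{2/3}$.

Gaussian spectra are $(\log N)^2$-regular with probability tending to one. This follows from Corollaries 1.5 and 1.6 of Ref. [6]. With $\hat n=\min(n,N+1-n)$, the first gives $|E_n-S^{-1}(n/N)|\le C(\log N)N^{-2/3}\hat n^{-1/3}$ for all $\hat n\ge(\log N)^{3/2}$, with probability tending to one. The second bounds by $Ce^{-cx^{3/4}}$ the probability that a level lies farther than $xN^{-2/3}$ outside the band, for $0\le x\le N^{2/3}$.

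For independent Gaussian matrices, $T_{nm}=|U_{nm}|^2$ with $U$ Haar distributed and independent of the spectra. An $L$-Lipschitz function of $U$, in the Hilbert–Schmidt norm, deviates from its mean by $t$ with probability at most $2e^{-cNt^2/L^2}$ [7, Theorem 5.17]. In the real case we take $U\in SO(N)$, which leaves the law of $T$ unchanged. If $|a_{nm}|\le v_n$, then $X=\sum a_{nm}T_{nm}$ is $2\|v\|_2$-Lipschitz, because the rows of $U$ are unit vectors. Hence

$$\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-cNt^2/\|v\|_2^2}.\tag{6}$$

The contribution of the spectra is controlled by the following lemma.

**Lemma 1.** *Let the spectra be $\Lambda$-regular, with $1\le\Lambda\le\sqrt N$, and let $F^\flat_\beta$ be Eq. (2) with $T_{nm}=1/N$. Then, for all $\beta$ and $w$,*

$$|F^\flat_\beta(w)-\bar F_\beta(w)|\le C\min\Big\{\frac{\Lambda\sqrt{1+\beta}}N,\Big(\frac\Lambda N\Big)^{2/3}\Big\},\qquad p_1\le C\Lambda N\varepsilon_N^2,\qquad\sum_np_n^2\ge\frac{cN\varepsilon_N^2}\Lambda.$$

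Finally, we need the Beck–Fiala theorem [8]. Suppose that each index belongs to at most $d$ sets of a given family. Then any real numbers attached to the indices can be rounded up or down so that the sum over each set changes by at most $d$.

## III. Accuracy of the RMT work distribution

### A. Gaussian draws

We condition on $(\log N)^2$-regular spectra. Summation by parts, with $p_{N+1}=0$, gives

$$F_\beta-F^\flat_\beta=\sum_k(p_k-p_{k+1})Y_k,\qquad Y_k(w)=\sum_{n\le k}\sum_m\Big(T_{nm}-\frac1N\Big)\mathbf 1(\tilde E_m-E_n\le w).$$

There are at most $N(N^2+1)$ distinct variables $Y_k(w)$, and none depends on $\beta$. By Eq. (6), all of them obey $|Y_k(w)|\le C\sqrt{k\log N/N}$ with probability tending to one. The Cauchy–Schwarz inequality gives $\sum_k(p_k-p_{k+1})\sqrt k\le\sqrt{p_1}$. With Lemma 1 we get $D(\beta)\le C(\log N)^2\varepsilon_N(\beta)$ for all $\beta$.

For the converse, let $\theta=\min(1,\lambda)/4$. Write $X=F_\beta(2\theta)=\sum a_{nm}T_{nm}$, where $a_{nm}=p_n\mathbf 1(\tilde E_m\le E_n+2\theta)$. The law of $T$ is invariant under permutations of rows and of columns, and its row and column sums are fixed. Therefore

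$$\operatorname{Cov}(T_{nm},T_{n'm'})=\kappa\,(\delta_{nn'}-1/N)(\delta_{mm'}-1/N).$$

Here $\kappa\asymp N^{-2}$, since $T_{11}$ has the law $\mathrm{Beta}(\beta_e/2,\beta_e(N-1)/2)$, with Dyson index $\beta_e=1,2,4$. It follows that

$$\operatorname{Var}X=\frac\kappa{4N^2}\sum_{n,n',m,m'}(a_{nm}-a_{nm'}-a_{n'm}+a_{n'm'})^2.$$

The bracket equals $p_n$ when $E_n\le\theta$, $E_{n'}\ge2\theta$, $\tilde E_m\le\theta$ and $3\theta<\tilde E_{m'}\le4\theta$. Each condition holds for at least $cN$ indices, and the first selects the largest populations. Thus $\operatorname{Var}X\ge c\sum p_n^2/N$.

Equation (6), with $v=p$, bounds the fourth central moment by $C(\sum p_n^2/N)^2$. Consequently $\mathbb E(X-b)^4\le C[\mathbb E(X-b)^2]^2$ for every number $b$. By the Paley–Zygmund inequality, $(X-b)^2\ge c\sum p_n^2/N$ with probability at least $c$. Together with Lemma 1, this proves our first result.

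**Theorem 1.** *Let $H$ and $\tilde H$ be independent, both GOE, both GUE or both GSE, with limiting densities $\sigma$ and $\tilde\sigma$. With probability tending to one,*

$$D(\beta)\le C(\log N)^2\varepsilon_N(\beta)\quad\text{for all }\beta\in[0,\infty].$$

*For each $\beta$, with probability at least $c$, one has $D(\beta)\ge c\,\varepsilon_N(\beta)/\log N$. This lower bound still holds if $\bar F_\beta$ is replaced by any prediction computed from the two exact spectra.*

### B. A lower bound for every pair

Now let the spectra and the stochastic matrix $T$ be arbitrary. Set

$$\delta=\sup_{0\le\beta\le B}D(\beta),\qquad Z(\beta)=\sum_ne^{-\beta(E_n-E_1)}.$$

The ground state produces an atom of mass at least $1/[NZ(B)]$, while $\bar F_B$ is continuous. Hence

$$\delta\ge\frac1{2NZ(B)}.\tag{7}$$

One could try to weaken this bound by crowding levels near $E_1$. We show that accuracy at the higher temperatures prevents this.

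Since $\varepsilon_N$ is constant beyond $N^{2/3}$, we may assume $B\le N^{2/3}$. If $B\le1$, Eq. (7) and $Z\le N$ give $\delta\ge c\,\varepsilon_N(B)^2$. Let $c_1$ be a small constant. If $B>1$ and $\delta B^{3/2}\ge c_1$, then $\delta\ge c_1B^{3/2}/N^2$, with the same conclusion.

It remains to treat $B>1$ and $\delta B^{3/2}<c_1$. For $2\le b\le B$ define

$$\tau=(\delta b^{3/2})^{1/4},\qquad t=\tau/b,\qquad\Omega=\{w>\lambda-t\}.$$

Let $P_\beta$ and $\bar P_\beta$ be the true and the reference work laws. In the reference law, $\Omega$ forces the initial energy below $t$. Therefore

$$e^{-\beta t}\bar P_0(\Omega)\le z(\beta)\bar P_\beta(\Omega)\le\bar P_0(\Omega),\qquad \bar P_0(\Omega)\ge S(t/2)\big[1-\tilde S(\lambda-t/2)\big]\ge ct^3.$$

By Eq. (4), $\delta z(b/2)/\bar P_0(\Omega)\le C\delta b^{3/2}/\tau^3=C\tau$. Moreover, $Z(\beta)P_\beta(\Omega)$ is nonincreasing in $\beta$, being a sum of nonincreasing exponentials with nonnegative coefficients. For small $c_1$ these facts give

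$$\frac{Z(b)}{Z(b/2)}\le\frac{P_{b/2}(\Omega)}{P_b(\Omega)}\le\frac{z(b)}{z(b/2)}\,\frac{1+C\tau}{e^{-\tau}-C\tau}\le\frac{z(b)}{z(b/2)}\,e^{C'\tau}.$$

Multiply these inequalities over $b=B,B/2,\dots$, as long as $b\ge2$. The values of $\tau$ form a geometric series with bounded sum, so $Z(B)\le CNz(B)$. Inserting this in Eq. (7) completes the proof of the following.

**Theorem 2.** *For every $B\in[0,\infty]$ and every pair of Hamiltonians of dimension at most $N$,*

$$\sup_{0\le\beta\le B}D(\beta)\ge c\,\varepsilon_N(B)^2.$$

*The same holds if the quench is replaced by any process that does not depend on $\beta$.*

### C. A pair that attains the bound

Let $M=2^\ell$ be the largest power of two with $72\ell^2M\le N$. We first build $M$ initial levels $x_n$, $M$ final levels $y_m$ and a matrix $T$. We then realize them by Hamiltonians.

The levels will sit on two incommensurate meshes, whose differences are very evenly spread. Multiplicities must be integers, and this creates a rounding error in each spectrum. One rank-one change of the flat matrix $1/M$ cancels the product of these two errors. A second corrects the mean work at low temperature.

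**Step 1: Meshes.** Choose a power of two $t_*$ such that $m_*=t_*^{3/2}$ satisfies $\ell^5\le Mm_*<3\ell^5$. Divide $[0,1]$ into $O(\ell)$ *zones*: the interval $[0,t_*]$, the intervals $[t,2t]$ for $t=t_*,2t_*,\dots,1/4$, and their mirror images. On a zone of length $t$, the density $\sigma$ is monotone and at most $C\sqrt t$.

Give such a zone a *spacing* $h\in[m_*/(2\sqrt t),\,m_*/\sqrt t]$. Cut it into *cells* of length $h$, letting the last cell absorb the remainder. Each cell has mass $\asymp m_*$. The endpoints of the cells are called *sites*.

Move the mass of each cell to its endpoints, preserving its center of mass, and call the resulting measure $\rho$. Since $\sigma$ is concave, each endpoint receives at least a third. Every site therefore has mass $\asymp m_*$. We treat $[0,\lambda]$ in the same way, scaling the zones and spacing ranges by $\lambda$, and mark its objects with tildes.

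Put $r=\rho-\sigma$, and write $\nu[x]=\nu((-\infty,x])$ for any signed measure $\nu$. At the point $x=a+\theta h$ of a cell $[a,a+h)$,

$$r[x]=\int_0^1h\,\sigma(a+vh)\,\big(\mathbf 1(\theta\le v)-v\big)\,dv.\tag{8}$$

Thus $r[x]=O(m_*)$, and its integral over each cell vanishes.

A *comb* of period $h$ is a set $I\cap(J+h\mathbb Z)$, where $I$ and $J$ are intervals. In particular, intervals are combs. For a signed measure $\nu$ on one band, let $\|\nu\|$ be the supremum of $|\nu(\mathcal C)|$ over combs $\mathcal C$ whose period is a spacing of the *other* band.

**Lemma 2.** *The spacings can be chosen so that $\|r\|=O^*(1/M)$.*

Fix such a choice. For fixed $v$, the factor $h\sigma(a+vh)$ in Eq. (8) is $O(m_*)$ and is monotone from cell to cell within a zone. It is thus a superposition of indicators of intervals, of total absolute weight $O(m_*)$. The other factor is a constant plus the indicator of a comb. On the last cell of a zone, $r[x]$ is itself monotone and $O(m_*)$.

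It follows that $r[x]$ is a superposition of indicators of combs, of total absolute weight $O(\ell m_*)$, whose periods are spacings of its own band. The same holds for its left-continuous version and for $\tilde r$.

Consider the sets $W=\{(x,y):x\le a,\ y-x\le w\}$. We have

$$(\nu\otimes\tilde r)(W)=\int_{x\le a}\tilde r[w+x]\,d\nu(x),\qquad (r\otimes\tilde\nu)(W)=\int_{y\le w+a}\big(r[a]-r[(y-w)^-]\big)\,d\tilde\nu(y).$$

Combs remain combs under translation and under intersection with intervals. Hence

$$|(\nu\otimes\tilde r)(W)|\le C\ell m_*\|\nu\|,\qquad|(r\otimes\tilde\nu)(W)|\le C\ell m_*\|\tilde\nu\|.\tag{9}$$

**Step 2: Integer multiplicities.** Let $s_0<s_1<\cdots$ be the sites. Round each cumulative weight $M\rho[s_k]$ up or down, with error $\xi_k$. The rounded numbers form the counting function of $M$ levels $x_n$, with $\asymp\ell^5$ levels at each site. Let $\alpha=M^{-1}\sum\delta_{x_n}$ and $q=\alpha-\rho$. Then

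$$Mq(\mathcal C)=\sum_k\xi_k\big[\mathbf 1(s_k\in\mathcal C)-\mathbf 1(s_{k+1}\in\mathcal C)\big].$$

We choose the rounding by Beck's method of dyadic boxes [9]. For each final spacing $\tilde h$, rank the sites once by position and once by residue modulo $\tilde h$. A *box* is the intersection of a dyadic block in the first ranking with a dyadic block in the second.

Each site lies in $O(\ell^3)$ boxes. The sites in a comb form a disjoint union of $O(\ell^2)$ boxes, and $O(\ell)$ boxes suffice for an interval. Apply the Beck–Fiala theorem to the sets $\{k:s_k\in\text{box}\}$ and $\{k:s_{k+1}\in\text{box}\}$. It gives

$$\|q\|\le\frac{C\ell^5}M,\qquad\Big|\sum_{k_1\le k\le k_2}\xi_k\Big|\le C\ell^4.\tag{10}$$

The final levels $y_m$, and the measures $\tilde\alpha$ and $\tilde q$, are obtained in the same way.

**Step 3: The first correction.** Define

$$f_n=-\frac{q(\{x_n\})}{\alpha(\{x_n\})},\qquad g_m=\frac{\tilde q(\{y_m\})}{\tilde\alpha(\{y_m\})},\qquad T^0_{nm}=\frac{1+f_ng_m}M.$$

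The vectors $f$ and $g$ have zero sum and entries $O(\ell^{-5})$. The measure $\mu=M^{-1}\sum T^0_{nm}\delta_{(x_n,y_m)}$ equals $\alpha\otimes\tilde\alpha-q\otimes\tilde q$. Define $\chi$ by

$$\mu=\alpha\otimes\tilde\sigma+\sigma\otimes(\tilde\alpha-\tilde\sigma)+\chi.\tag{11}$$

Since $\alpha-\sigma=r+q$, we find $\chi=(r+q)\otimes\tilde r+r\otimes\tilde q$. The term $q\otimes\tilde q$ has canceled. Lemma 2 and Eqs. (9) and (10) now give

$$\chi(W)=O^*(M^{-2})\quad\text{for all }a,w.\tag{12}$$

This estimate survives if we move $O^*(1)$ levels, keeping $T^0$ fixed and the definition (11). To see this, regard row $n$ of $T^0$ as a measure $T^0_{n\cdot}$ on the final levels. Initially it is $\tilde\alpha+f_n\tilde q$, which is within $O^*(1/M)$ of $\tilde\sigma$ on intervals. This remains true after the moves, because $T^0_{nm}\le2/M$.

Moving $x_n$ to $x_n'$ changes $\chi$ by $M^{-1}(\delta_{x_n'}-\delta_{x_n})\otimes(T^0_{n\cdot}-\tilde\sigma)$. It therefore changes $\chi(W)$ by $O^*(M^{-2})$. The same argument with columns applies to $y_m$.

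**Step 4: Moving a few levels.** Let $A(x)=M(\alpha[x]-S(x))$ and $R(x)=\int_0^xA$. On the $k$th cell, $A=Mr[x]+\xi_k$. By Eqs. (8) and (10), the integral of $A$ is $O(\ell^4h)$ over a zone and $O(\ell^5h)$ over any subinterval of it.

We make two kinds of moves, each from a site into an adjacent cell.

1. In each interval $[t,2t]$, with $t=1/M,2/M,\dots,1/4$, bring one initial level to each of the $\ell$ Chebyshev nodes of the first kind. This takes $O(\ell^2)$ moves.
2. In each zone of either band, move $O(\ell^4)$ further levels so that the integral of $A$, or of $\tilde A$, over the zone vanishes.

The second is possible because moving a level a distance $d$ into a cell changes the integral by $-d$ from the left endpoint and by $+d$ from the right one. Each site has $\asymp\ell^5$ levels, so none is exhausted. In particular, a level remains at $0$.

From now on all symbols refer to the moved levels. We have $A=O^*(1)$, and $R$ vanishes at the zone boundaries. Hence

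$$R=O^*\big(1/(M\sqrt t)\big)\quad\text{on a zone of length }t,\tag{13}$$

and the same bounds hold for $\tilde A$ and $\tilde R$. It follows that

$$\int_0^1|R|\,dx=O^*(1/M),\qquad R(x)=O^*\Big(\min\Big\{x,\frac1{M\sqrt x}\Big\}\Big)\quad\text{for }x\le\tfrac12.\tag{14}$$

**Step 5: The remaining error.** Let $\beta<\infty$ and $Z=\sum e^{-\beta x_n}$. Since $Z\ge1$ and $|Z-Mz|\le\sup|A|$, we have $1+Mz=O^*(Z)$. By Eq. (4), our goal is therefore

$$Z\,[F_\beta(w)-\bar F_\beta(w)]=O^*(1/M).\tag{15}$$

Let $F^0_\beta$ be Eq. (2) computed with $T^0$. Then $ZF^0_\beta(w)=M\int e^{-\beta x}\mathbf 1(y-x\le w)\,d\mu$. We treat the three terms of Eq. (11) in turn.

On $[0,1]$, the function $e^{-\beta x}$ is a convex combination of the indicators $\mathbf 1(x\le a)$. By Eq. (12), the term $\chi$ contributes $O^*(1/M)$.

The middle term contributes $-\int_0^1(e^{-\beta x}\sigma)'\,\tilde R(w+x)\,dx$. Uniformly in $\beta$, we have $|(e^{-\beta x}\sigma)'|\le C/\sqrt{x(1-x)}$. This integrates to at most $C\sqrt t$ over an interval of length $t$. By Eq. (13), the contribution is again $O^*(1/M)$.

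The first term, minus $Z\bar F_\beta(w)$, equals $\sum_n\psi(x_n)$. By Eq. (5) and two integrations by parts, this is $\int_0^1\psi''R\,dx$. Write

$$\psi(x)=e^{-\beta x}\big[\tilde\sigma(w)(x-\langle x\rangle_\beta)+\Theta(x)\big].$$

Then $\Theta''=\tilde\sigma'(w+x)$, $|\Theta'|\le C\sqrt x$ and $|\Theta|\le C[x^{3/2}+(1+\beta)^{-3/2}]$. The part containing $\Theta$ is at most

$$\int_0^1|R|\,e^{-\beta x}\big(|\Theta''|+2\beta|\Theta'|+\beta^2|\Theta|\big)\,dx=O^*(1/M).$$

Indeed, the term $\Theta''$ is bounded zone by zone with Eq. (13). For the other two terms, Eq. (14) reduces the integral over $[0,\frac12]$ to $\int_0^\infty e^{-\beta x}(\beta+\beta^2x+\sqrt{\beta/x})\,dx\le C$. On $[\frac12,1]$ we use $(\beta+\beta^2)e^{-\beta/2}\le C$.

By Eq. (4), the second derivative of $e^{-\beta x}(x-\langle x\rangle_\beta)$ is $e^{-\beta x}[\beta^2x-\frac72\beta+O(1)]$. Equation (14) lets us discard the $O(1)$ term and the range $[\frac12,1]$. It also lets us discard $[0,1/M]$, because $x(\beta^2x+\beta)e^{-\beta x}\le C$. With $\phi_\beta(x)=e^{-\beta x}$, we arrive at

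$$Z\,[F^0_\beta(w)-\bar F_\beta(w)]=\tilde\sigma(w)\,\mathcal L(\phi_\beta)+O^*(1/M),\qquad\mathcal L(\phi)=\int_{1/M}^{1/2}R\,\big(x\phi''+\tfrac72\phi'\big)\,dx.\tag{16}$$

The leading error is a function of $w$ times a function of $\beta$. This is why one more rank-one correction suffices.

**Step 6: The second correction.** On each interval $[t,2t]$ of Step 4, replace $\phi_\beta$ by its interpolating polynomial at the $\ell$ nodes. The Bernstein ellipse of parameter $5$ lies in the right half-plane, where $|\phi_\beta|\le1$ for every $\beta\ge0$. Hermite's remainder formula [10] bounds the interpolation error by $C(2/5)^\ell\le C/M$ on the ellipse of parameter $2$. By Cauchy's estimate, its $j$th derivative on $[t,2t]$ is at most $C/(Mt^j)$ for $j=1,2$. Therefore

$$\mathcal L(\phi_\beta)=\sum_nd_ne^{-\beta x_n}+O^*(1/M).\tag{17}$$

Here $d_n=\int_t^{2t}R\,(xL_n''+\frac72L_n')\,dx$ if level $n$ was brought to a node with Lagrange polynomial $L_n$, and $d_n=0$ otherwise. These numbers do not depend on $\beta$, and only $O(\ell^2)$ of them are nonzero.

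The Lagrange polynomials of each interval sum to one and are bounded there by a constant. Markov's inequality gives $|L_n'|\le C\ell^2/t$ and $|L_n''|\le C\ell^4/t^2$. With Eq. (14), we obtain

$$\sum_nd_n=0,\qquad d_n=O^*(M^{-2/3}),\qquad d_n\sqrt{x_n}=O^*(1/M).\tag{18}$$

Next we reproduce the factor $\tilde\sigma(w)$. The function $\Psi=\tilde\sigma\circ\tilde S^{-1}$ vanishes at $0$ and $1$. It satisfies $|\Psi'|\le C\Psi^{-2}$, because $\tilde\sigma\tilde\sigma'$ is bounded. Hence $\Psi_\kappa=\max(\Psi-\kappa,0)$ is $C\kappa^{-2}$-Lipschitz. Label the final levels in increasing order and set

$$\eta_m=\Psi_\kappa(m/M)-\Psi_\kappa((m-1)/M),\qquad\text{so that}\quad\sum_m\eta_m=0.$$

Take $\kappa$ to be $M^{-1/3}$ times a sufficiently large fixed power of $\ell$. By Eq. (18), we then have $M\|d\|_\infty\|\eta\|_\infty\le1/(72\ell^2)$. Since $\tilde A=O^*(1)$, we also have

$$\sum_m\eta_m\mathbf 1(y_m\le y)=\Psi_\kappa(\tilde\alpha[y])=\tilde\sigma(y)+O^*(M^{-1/3}).$$

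Our final matrix is

$$T_{nm}=\frac{1+f_ng_m-Md_n\eta_m}M.\tag{19}$$

By Eq. (18), passing from $T^0$ to $T$ changes $ZF_\beta(w)$ by

$$-\sum_nd_ne^{-\beta x_n}\big[\tilde\sigma(w)+O(\sqrt{x_n})+O^*(M^{-1/3})\big]=-\tilde\sigma(w)\sum_nd_ne^{-\beta x_n}+O^*(1/M).$$

By Eq. (17), this cancels the leading term of Eq. (16). Equation (15) follows.

**Step 7: Hamiltonians.** A doubly stochastic matrix need not consist of squared overlaps. Averages of overlap matrices can be realized by direct sums, and these are dense among doubly stochastic matrices when the number of summands is unrestricted [11]. We need a version with very few summands.

**Lemma 3.** *For $i=1,2$, let $f^{(i)},g^{(i)}\in\mathbb R^M$ have zero sum and satisfy $\|f^{(i)}\|_\infty\|g^{(i)}\|_\infty\le1/(72\ell^2)$. There are $72\ell^2$ real orthogonal matrices $O_j$ such that the average of $(O_j)_{nm}^2$ over $j$ equals*

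$$\frac{1+f^{(1)}_ng^{(1)}_m+f^{(2)}_ng^{(2)}_m}M+O(M^{-4}).$$

Apply the lemma to Eq. (19), and take

$$H=\bigoplus_j\operatorname{diag}(x_n),\qquad\tilde H=\bigoplus_jO_j\operatorname{diag}(y_m)\,O_j^{\mathsf T}.$$

The work distribution function of this pair differs by $O(M^{-3})$ from the one in Eq. (15). Since $M\ge cN/(\log N)^2$, we have $\varepsilon_M=O^*(\varepsilon_N)$. The case $\beta=\infty$ follows by taking the limit. This establishes our main theorem.

**Theorem 3.** *There is an absolute constant $K$ with the following property. For each $\lambda>0$ and all large $N$, there exist real symmetric matrices $H$ and $\tilde H$, of dimension at most $N$ and with spectra in $[0,1]$ and $[0,\lambda]$, such that*

$$D(\beta)\le C(\log N)^K\,\varepsilon_N(\beta)^2\quad\text{for all }\beta\in[0,\infty].$$

## IV. Comparisons and analysis

### A. High temperatures ($\beta$ bounded)

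On any fixed range $0\le\beta\le B<\infty$, Gaussian draws have error $N^{-1}$ and the optimum is $N^{-2}$, both up to logarithms. For the pair of Theorem 3, integration by parts gives a bound on the work characteristic function $G$ in this range:

$$|G(u)-\bar G(u)|\le(1+\lambda)|u|\,D(\beta)=O^*(|u|/N^2).$$

### B. All temperatures ($0\le\beta\le\infty$)

Suppose that the eigenbases are mutually unbiased, $T_{nm}=1/N$, and let $\delta=\sup_\beta D(\beta)$. In this case

$$F_\beta(w)=\sum_np_nF_\infty(w+E_n-E_1),\qquad|F_\infty-\tilde S|\le\delta.$$

For $x\ge0$, the difference $\tilde S(\lambda/2+x)-\frac12-\tilde\sigma(\lambda/2)x$ lies in $[-Cx^2,0]$. Compare $F_\beta$ with $\bar F_\beta$ at $w=\lambda/2$. With $Z$ as in Sec. III B and $\beta\ge1$, Eq. (4) gives

$$-\frac{d\log Z}{d\beta}=\sum_np_n(E_n-E_1)\ge\frac3{2\beta}-\frac C{\beta^2}-C\delta.$$

Integrate from $1$ to $1/\delta$ and use $1\le Z\le N$. The result is $\log N\ge\frac32\log(1/\delta)-C$, that is, $\delta\ge cN^{-2/3}$.

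Conversely, take $E_n=S^{-1}(n/N)$ and $\tilde E_m=\tilde S^{-1}(m/N)$, with eigenbases related by the discrete Fourier transform. Lemma 1, with $\Lambda=1$, gives $\delta\le CN^{-2/3}$.

**Theorem 4.** *Among $N$-dimensional pairs with mutually unbiased eigenbases, the infimum of $\sup_\beta D(\beta)$ is $\asymp N^{-2/3}$.*

The obstruction has a thermodynamic meaning. The continuous density $N\sigma$ has entropy $\log N-\frac32\log\beta+O(1)$ for $\beta\ge1$. This becomes negative for $\beta\gg N^{2/3}$, which no discrete spectrum can imitate. Unbiased overlaps pass the mismatch on to the work. The correction in Step 6 compensates for it by slightly shifting the final energy reached from a few initial levels.

The three cases compare as follows, omitting logarithms.

| Pair of Hamiltonians | Largest error over all temperatures | Dimension needed for error $\delta$ |
|---|---|---|
| Independent Gaussian draws | $N^{-1/2}$ | $\delta^{-2}$ |
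| Best pair with unbiased eigenbases | $N^{-2/3}$ | $\delta^{-3/2}$ |
| Best pair | $N^{-1}$ | $\delta^{-1}$ |

## V. Conclusions

We have determined, up to logarithms, how accurately a finite system can follow the work distribution of Ref. [3] in Kolmogorov distance. Gaussian draws are limited to $\varepsilon_N(\beta)$ by the fluctuations of their eigenvectors. A single designed pair reaches $\varepsilon_N(\beta)^2$ at all temperatures, and no pair improves on its largest error over any range $0\le\beta\le B$.

The optimal pair is degenerate and is tuned to $\lambda$, so it is not a model of a chaotic system. We do not know whether the same accuracy is compatible with level repulsion, or whether the logarithmic factor in Theorem 3 can be removed.

## Appendix

### 1. Proof of Lemma 1

Put $x_0=(\Lambda/N)^{2/3}$ and $B_0=c_0/x_0$, with $c_0$ a small constant. Let $V(f)$ be the variation of $f$ on $[-x_0,\infty)$. Integration by parts gives

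$$\Big|\sum_nf(E_n)-N\int f\sigma\,dx\Big|\le\Lambda V(f).\tag{A1}$$

For $\beta\le2B_0$ and small $c_0$, we have $e^{-\beta x}\le2$ on this half-line and $Nz(\beta)\ge4\Lambda$. Hence $\sum e^{-\beta E_n}\asymp Nz(\beta)$.

For $\beta\le B_0$, it follows that $p_1\le C(1+\beta)^{3/2}/N$ and $\sum p_n^2\asymp(1+\beta)^{3/2}/N$. For $\beta>B_0$, we have $c/\Lambda\le N\varepsilon_N^2\le1$, and we use $p_1\le1$ and the fact that $\sum p_n^2$ is nondecreasing in $\beta$. This proves the last two bounds.

For the first bound, note that $F^\flat_\beta(w)=\sum p_n\tilde S(w+E_n)+O(\Lambda/N)$. Suppose first that $\beta\le B_0$. The bracket in Eq. (5) has modulus at most $\min\{1,C(|x|+\langle x\rangle_\beta)\}$, so $V(\psi)\le C/(1+\beta)$. Equation (A1) then bounds the error by $C\Lambda\sqrt{1+\beta}/N$.

Suppose next that $\beta>B_0$. Equation (A1), with $f=xe^{-B_0x}$, shows that the mean energy at $B_0$ is at most $C/B_0$. The mean energy decreases with $\beta$, so $\sum p_n|E_n|\le2x_0+C/B_0\le Cx_0$. Both $F^\flat_\beta$ and $\bar F_\beta$ are therefore within $Cx_0$ of $\tilde S$. The two estimates have the same order at $B_0$, which proves the stated minimum. ∎

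### 2. Proof of Lemma 2

Let $\Delta(\omega)$ be the supremum of $\big|\#\{1\le j\le k:x+j\omega\in J\}-k|J|\big|$ over $k\le M$, shifts $x$ and arcs $J\subset\mathbb R/\mathbb Z$. The Erdős–Turán inequality [12] gives

$$\Delta(\omega)\le C+C\sum_{j\le M}\frac1j\min\Big\{M,\frac1{\operatorname{dist}(j\omega,\mathbb Z)}\Big\}.$$

Choose all spacings independently and uniformly in their ranges. Let $\omega$ be a ratio $h/\tilde h$ or $\tilde h/h$. Given its denominator, it is uniform on some interval $[\omega_0,2\omega_0]$, and $\omega\ge1$ requires $\omega_0\ge1/2$. In that case each minimum above has mean $O(\ell)$. Thus $\mathbb E[\Delta(\omega)\mathbf 1(\omega\ge1)]\le C\ell^2$. There are $O(\ell^2)$ ratios, so some choice has $\Delta(\omega)\le C\ell^4$ for every ratio $\omega\ge1$.

Consider a comb $\mathcal C=I\cap(J+\tilde h\mathbb Z)$, where we may take $\vartheta=|J|/\tilde h\le1$. We bound $r(\mathcal C)$ zone by zone. The first and last closed cells of a zone contribute $O(m_*)$. We may therefore suppose that $I$ lies in the rest of one zone, of spacing $h$.

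If $h\ge\tilde h$, note that the sites in $I$ form a progression of step $h$, with monotone weights $O(m_*)$. Partial summation gives $\rho(\mathcal C)=\vartheta\rho(I)+O(m_*\ell^4)$. Monotonicity of $\sigma$ gives $\sigma(\mathcal C)=\vartheta\sigma(I)+O(\tilde h\sup_I\sigma)$, and this error is $O(m_*)$. Since $r(I)=O(m_*)$, we get $r(\mathcal C)=O(m_*\ell^4)$.

If $h<\tilde h$, then up to $O(m_*)$ the quantity $r(\mathcal C)$ is a difference of two sums $\sum_jr[x+j\tilde h]$, possibly with left limits. Insert Eq. (8). For fixed $v$, the weights $h\sigma(a+vh)$ are monotone in $j$ and are $O(m_*)$, while $\theta$ advances by $\tilde h/h$ modulo one. Partial summation again gives $O(m_*\ell^4)$.

Summing over the zones yields $\|r\|\le Cm_*\ell^5=O^*(1/M)$. ∎

### 3. Proof of Lemma 3

Call $\zeta\in\{\pm1\}^M$ *balanced* if its sum is zero. For balanced $\zeta,\zeta'$ and $|\tau|\le1$, the numbers

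$$(1+\tau\zeta_n\zeta'_m)/M\tag{A2}$$

are the squared entries of an orthogonal matrix. To obtain it, take a plane rotation through an angle $\theta$ with $\cos2\theta=\tau$. Tensor it with the normalized Sylvester–Hadamard matrix of order $M/2$, and permute the rows and columns.

Let $v$ have zero sum and $\|v\|_\infty\le1$. Expand its partial sums in binary,

$$v_1+\dots+v_n=\sum_{k\ge0}2^{-k}b_k(n),$$

where $b_0(n)$ is the integer part and $b_k(n)\in\{0,1\}$ for $k\ge1$. Then $b_k(0)=b_k(M)=0$. Each vector $b_k(n)-b_k(n-1)$ therefore has zero sum and entries in $\{0,\pm1\}$. It has an even number of zeros, so it is the average of two balanced vectors. Keeping the terms $k<3\ell$, we obtain

$$v=\sum_{j=1}^{6\ell}\tau_j\zeta^{(j)}+O(M^{-3}),\qquad|\tau_j|\le1,$$

with every $\zeta^{(j)}$ balanced.

For each $i$, the hypothesis lets us write $2f^{(i)}_ng^{(i)}_m=v_nv'_m/(36\ell^2)$ with two such vectors $v,v'$. Hence $(1+2f^{(i)}_ng^{(i)}_m)/M$ is, up to $O(M^{-4})$, the average of $36\ell^2$ matrices of the form (A2). Averaging over $i=1,2$ proves the lemma. ∎
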